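# A Short Proof of the Suboptimality Bound for Doubly Pessimistic Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Amani and Yang (2021), which states that the offline reinforcement learning (RL) algorithm Safe-DPVI returns a safe policy and bounds that policy's suboptimality gap. We give a proof in three short steps that uses no auxiliary lemma or outside result. The original paper displays one estimated safe set and analyzes another, and our proof covers both. For the analyzed set, we obtain the full theorem with the same hypotheses, constants and probability, and one of the two terms in its bound turns out to be unnecessary. For the displayed set, a two-state example shows that the stated bound is false, and our proof gives a corrected bound. For either set, we recover the original rate for well-explored linear Markov decision processes (MDPs), given valid confidence widths.

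## 1 Introduction

In safe offline RL, an agent must use a fixed dataset to find a good policy whose expected cost stays below a threshold at every state and time-step. Safe Doubly Pessimistic Value Iteration (Safe-DPVI), due to Amani and Yang (2021), hereafter [AY], does this by overestimating costs and underestimating values. The obstacle in its analysis is that overestimated costs may exclude the optimal safe policy.

[AY] mix the optimal policy with a known safe policy and track the uncertainty along the trajectories of both. We observe that the second policy need not be tracked. Pessimism keeps the estimated Q-function in $[0,H]$, where $H$ is the horizon. Moving probability $p$ to the safe policy therefore loses at most $pH$, however little is known about that policy's value. An explicit choice of $p$ restores feasibility, and summing the losses proves the theorem.

The statement needs one correction. The proof in [AY] charges the safe policy its known cost, whereas their displayed definition of the estimated safe set charges it an estimated cost. We prove their theorem under the first convention and disprove it under the second.

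**Notation.** Let $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$, and let $\Delta_{\mathcal A}$ be the set of distributions on $\mathcal A$. For a function $f_h$ of states and actions and $\theta\in\Delta_{\mathcal A}$, write $f_h(s,\theta)=\mathbb E_{a\sim\theta}f_h(s,a)$. For a policy $\pi$, write $f_h(s,\pi)=f_h(s,\pi_h(\cdot|s))$. The expectation $\mathbb E_\pi$ is over a trajectory of $\pi$ from $s_1=s$, with the dataset held fixed.

### 1.1 Problem Statement

**Episodic Markov decision process.** The MDP has states $\mathcal S$, actions $\mathcal A$ and horizon $H$. Its transition kernels $\mathbb P_h$, mean rewards $R_h(s,a)\in[0,1]$ and mean costs $C_h(s,a)\in[0,1]$ are unknown. The agent receives $K$ independent trajectories of a behavior policy $\bar\pi$, with possibly noisy rewards and costs.

**Safety Constraint.** Given a threshold $\tau$, a policy $\pi$ is *safe* if $C_h(s,\pi)\le\tau$ for all $(s,h)$.

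**Performance Metric.** Let $[\mathbb B_hf](s,a)=R_h(s,a)+\mathbb E_{s'\sim\mathbb P_h(\cdot|s,a)}f(s')$. The value functions of $\pi$ take values in $[0,H]$ and satisfy

$$V^\pi_{H+1}=0,\qquad Q_h^\pi=\mathbb B_hV^\pi_{h+1},\qquad V_h^\pi(s)=Q_h^\pi(s,\pi).$$

With $\pi^*$ an optimal safe policy, the suboptimality gap is $\Delta(\pi;s)=V_1^{\pi^*}(s)-V_1^\pi(s)$. Like [AY], we take maxima to be attained and expectations to exist. This is automatic for finite $\mathcal S$ and $\mathcal A$.

### 1.2 Related Works

**Safety in Online Learning:** Mixing the optimum with a known safe action is the device of Pacchiano et al. (2021) for bandits and of Amani et al. (2021) for linear MDPs. Both build the known cost of that action into the estimated safe set. Hutchinson et al. (2024) and Roknilamouki et al. (2025) use related scaling arguments, with a loss proportional to the confidence width divided by the safety margin.

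**Pessimism in Offline RL:** Bellman uncertainty quantifiers and inequality (5) below come from Jin et al. (2021). Showing inductively that a pessimistic estimate lies below the value of the returned policy is also standard; see Rashidinejad et al. (2021) and Xie et al. (2021). We reprove what we use.

**Safety in Offline RL:** The algorithm and the target bound are those of [AY], and we know of no other proof of that bound. Our contributions are the shorter argument, the removal of the second term, and the counterexample with its correction.

## 2 Safe-DPVI: General MDPs

The only assumption on the MDP is that of [AY].

**Assumption 1** (Known safe policy). *The agent knows a policy $\pi^0$ and its costs $\tau_h(s):=C_h(s,\pi^0)$. The margin $g_h(s):=\tau-\tau_h(s)$ is positive for all $(s,h)$.*

### 2.1 Overview

The algorithm uses data-based estimates $\hat C_h$ and $\hat{\mathbb B}_h\hat V_{h+1}$, together with bounds on their errors.

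**Definition 1** (Uncertainty quantifiers). *The functions $B=\{B_h\}$ and $B'=\{B'_h\}$ are $\delta$-uncertainty quantifiers if each of the following events has probability at least $1-\delta$:*

$$\big\{|\hat C_h-C_h|\le B_h\ \text{ for all }(s,a,h)\big\},\qquad \big\{|\hat{\mathbb B}_h\hat V_{h+1}-\mathbb B_h\hat V_{h+1}|\le B'_h\ \text{ for all }(s,a,h)\big\}.$$

Let $u_h=\hat C_h+B_h$. (The hat is missing where [AY] define this quantity, but appears in their Eq. (24).) Given a cost $\ell_h(s)$ charged to $\pi^0$, the estimated safe set is

$$\hat\Gamma_h(s)=\{\pi_h^0(\cdot|s)\}\cup\Big\{(1-p)\theta+p\,\pi_h^0(\cdot|s)\ :\ \theta\in\Delta_{\mathcal A},\ p\in[0,1],\ (1-p)u_h(s,\theta)+p\,\ell_h(s)\le\tau\Big\}.\tag{1}$$

Two choices of $\ell_h$ occur in [AY].

- **Known-cost rule:** $\ell_h(s)=\tau_h(s)$. This is the test that their proof applies to mixtures, in their Eqs. (22) and (23).
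- **Estimated-cost rule:** $\ell_h(s)=u_h(s,\pi^0)$. By linearity, (1) is then $\{\pi_h^0(\cdot|s)\}\cup\{\theta:u_h(s,\theta)\le\tau\}$, which is their displayed Eq. (6).

Their Eq. (22) identifies the two rules by substituting $\tau_h(s)$ for $u_h(s,\pi^0)$. This is valid, for example, when $\pi^0$ is deterministic and one sets $\hat C_h=\tau_h(s)$ and $B_h=0$ at its action. It does not follow from Definition 1.

> **Algorithm 1: Safe-DPVI** [AY]
>
> Set $\hat V_{H+1}=0$. For $h=H,\dots,1$ and every state $s$, set
>
> 1. $\hat Q_h(s,\cdot)=\big\{[\hat{\mathbb B}_h\hat V_{h+1}](s,\cdot)-B'_h(s,\cdot)\big\}^+$;
> 2. $\hat\pi_h(\cdot|s)\in\arg\max_{\theta\in\hat\Gamma_h(s)}\hat Q_h(s,\theta)$;
> 3. $\hat V_h(s)=\min\{\hat Q_h(s,\hat\pi),H\}$.
>
> Return $\hat\pi$.

Put $\bar B_h=\max\{B_h,B'_h\}$ and $\alpha_h=2+\frac{2H}{\tau-\max_s\tau_h(s)}$. Theorem 1 of [AY] asserts that, with probability at least $1-2\delta$, the policy $\hat\pi$ is safe and

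$$\Delta(\hat\pi;s)\le\max\left\{\sum_{h=1}^H\alpha_h\mathbb E_{\pi^*}\big[\bar B_h(s_h,a_h)\big],\ \sum_{h=1}^H\alpha_h\mathbb E_{\pi^0}\big[\bar B_h(s_h,a_h)\big]\right\}.\tag{2}$$

We prove the following.

**Theorem 1.** *Fix $\delta\in(0,1/2)$. Suppose that Assumption 1 holds and that $B,B'$ are $\delta$-uncertainty quantifiers. Define*

$$b_h(s)=\begin{cases}B_h(s,\pi^*)&\text{under the known-cost rule,}\\ \max\{B_h(s,\pi^*),B_h(s,\pi^0)\}&\text{under the estimated-cost rule.}\end{cases}$$

*With probability at least $1-2\delta$, the output $\hat\pi$ is safe and, for every initial state $s$,*

$$\Delta(\hat\pi;s)\le\sum_{h=1}^H\mathbb E_{\pi^*}\left[2B'_h(s_h,a_h)+\frac{2H\,b_h(s_h)}{g_h(s_h)}\right].\tag{3}$$

*In particular, the known-cost rule gives $\Delta(\hat\pi;s)\le\sum_h\alpha_h\mathbb E_{\pi^*}[\bar B_h(s_h,a_h)]$, and hence (2).*

Under the known-cost rule, then, only uncertainty along the trajectories of $\pi^*$ matters, as in the unconstrained bound of Jin et al. (2021). Under the other rule, (3) cannot be replaced by (2).

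**Proposition 1.** *Let $\varepsilon>0$. There is a two-state MDP satisfying Assumption 1, with a behavior policy and uncertainty quantifiers that are valid with probability one, for which the following holds under the estimated-cost rule. With probability $1-2^{1-K}$, the right side of (2) equals $20\varepsilon$ and the left side is at least $1$.*

For $\varepsilon<1/20$ and large $K$, this contradicts the claimed probability $1-2\delta$ for any $\delta<1/2$.

### 2.2 Proof of Theorem 1

Work on the intersection of the two events in Definition 1, which has probability at least $1-2\delta$. There,

$$C_h\le u_h\le C_h+2B_h,\tag{4}$$

$$\mathbb B_h\hat V_{h+1}-2B'_h\le\hat Q_h\le\mathbb B_h\hat V_{h+1}.\tag{5}$$

The upper bound in (5) survives taking the positive part because $\mathbb B_h\hat V_{h+1}\ge0$.

**Step 1: Pessimism.** By (4), we have $u_h\ge C_h$ and $\ell_h(s)\ge C_h(s,\pi^0)$. Every member of (1) thus has true cost at most $\tau$, so $\hat\pi$ is safe.

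If $\hat V_{h+1}\le V^{\hat\pi}_{h+1}$, as is true for $h=H$, then (5) gives $\hat Q_h\le Q_h^{\hat\pi}\le H$. Backward induction therefore yields

$$0\le\hat Q_h\le H,\qquad \hat V_h(s)=\hat Q_h(s,\hat\pi)\le V_h^{\hat\pi}(s).\tag{6}$$

**Step 2: Mixing.** Fix $(s,h)$, abbreviate $b=b_h(s)$ and $g=g_h(s)$, and let $p=\min\{1,2b/g\}$. The mixture $(1-p)\pi_h^*(\cdot|s)+p\,\pi_h^0(\cdot|s)$ lies in $\hat\Gamma_h(s)$. This is immediate if $p=1$. Otherwise $pg=2b$, and (4) and the safety of $\pi^*$ give

$$(1-p)u_h(s,\pi^*)+p\,\ell_h(s)\le(1-p)(\tau+2b)+p(\tau-g+2b)=\tau.$$

Since $\hat\pi$ maximizes over $\hat\Gamma_h(s)$, it follows from (6) that

$$\hat V_h(s)\ge(1-p)\hat Q_h(s,\pi^*)\ge\hat Q_h(s,\pi^*)-\frac{2Hb}{g}.\tag{7}$$

**Step 3: Summing.** Apply (7) at the state $s_h$ of a trajectory of $\pi^*$, take expectations, and use the lower bound in (5):

$$\mathbb E_{\pi^*}\big[\hat V_h(s_h)-\hat V_{h+1}(s_{h+1})\big]\ge\mathbb E_{\pi^*}\left[R_h(s_h,a_h)-2B'_h(s_h,a_h)-\frac{2H\,b_h(s_h)}{g_h(s_h)}\right].$$

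Sum over $h$. The left side telescopes to $\hat V_1(s)\le V_1^{\hat\pi}(s)$, and the rewards sum to $V_1^{\pi^*}(s)$. This proves (3).

Under the known-cost rule, $\mathbb E_{\pi^*}[b_h(s_h)]=\mathbb E_{\pi^*}[B_h(s_h,a_h)]$. The last claim follows because $B_h,B'_h\le\bar B_h$ and $2+2H/g_h\le\alpha_h$. ∎

**Comparison with the original argument.** [AY] first decompose the gap using an imported value-difference lemma. They then run an induction on the maximum in (2). That induction splits on whether $\pi^*$ is feasible, bounds the largest feasible mixing weight, makes a separate estimate along $\pi^0$, and solves a fractional inequality for $\alpha_h$. Here (6) replaces the decomposition, and (7) replaces the work inside the induction.

This also avoids a gap. The induction hypothesis in their Appendix A.2 bounds the value error by the maximum of two sums, but it is applied with each sum alone.

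### 2.3 Proof of Proposition 1

Take $\mathcal S=\mathcal A=\{0,1\}$, $H=2$, $\tau=1/2$ and initial state $0$. At every state and step, action $a$ gives reward $a$, cost $a/2$ and next state $a$, without noise. Every policy is safe, so $\pi^*$ always plays $1$ and has value $2$. Let $\pi^0$ always play $0$. Then $\tau_h\equiv0$ and $\alpha_h=10$.

The behavior policy plays uniformly at step 1 and plays $a=s$ at step 2. Each recorded trajectory is thus that of $\pi^*$ or that of $\pi^0$, with equal probability.

For each triple $(h,s,a)$ in the data, compute $\hat C_h$ and $\hat{\mathbb B}_h\hat V_{h+1}$ from the observed cost, reward and transition, and set $B_h=B'_h=\varepsilon$. These estimates are exact. For every other triple, set both estimates to $0$ and $B_h=B'_h=3$. Both events in Definition 1 then always hold.

With probability $1-2^{1-K}$, both trajectories occur in the data. In that case each sum in (2) equals $20\varepsilon$. However, action $0$ is never observed in state $1$ at step 2, so

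$$u_2(1,0)=3>\tau,\qquad u_2(1,1)=\tfrac12+\varepsilon>\tau.$$

Under the estimated-cost rule, $\hat\Gamma_2(1)$ therefore contains only $\pi^0_2(\cdot|1)$. If $\hat\pi$ earns a reward at step 1, it moves to state $1$ and earns none at step 2. Hence $V_1^{\hat\pi}(0)\le1$ and $\Delta(\hat\pi;0)\ge1$. ∎

Since $\hat C_2(1,\cdot)=C_2(1,\cdot)$, the example also applies if $u_h$ is read as $C_h+B_h$. The bound (2) fails because it ignores the uncertainty of the actions of $\pi^0$ at the states visited by $\pi^*$. This is the quantity that $b_h$ adds in (3).

## 3 Safe-DPVI: Linear MDP

We now check that the rate which [AY] derive from (2) survives under both rules.

### 3.1 Overview

In a linear MDP, $\mathbb P_h$, $R_h$ and $C_h$ are linear in known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|_2\le1$. Let $\phi_h^k$ be the feature at step $h$ of trajectory $k$. [AY] use ridge regression with parameter $\lambda>0$ and set

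$$\Lambda_h=\lambda I+\sum_{k=1}^K\phi_h^k(\phi_h^k)^\top,\qquad B_h=\beta\sqrt{\phi^\top\Lambda_h^{-1}\phi},\qquad B'_h=\beta'\sqrt{\phi^\top\Lambda_h^{-1}\phi}.$$

Choosing $\beta,\beta'$ so that Definition 1 holds is a separate concentration problem, which [AY] handle by citation. We take a valid choice as a hypothesis. See Roknilamouki et al. (2025) for the care that data-dependent safe sets require in such arguments.

### 3.2 Theoretical guarantees

**Corollary 1.** *Let $\delta\in(0,1/3)$. Suppose that Assumption 1 holds and that the functions $B,B'$ above are $\delta$-uncertainty quantifiers. Suppose also that $\mathbb E[\phi_h^1(\phi_h^1)^\top]\succeq\bar cI$ for all $h$ and some $\bar c>0$, and that $K\ge\frac8{\bar c}\log\frac{dH}\delta$. Under either rule, with probability at least $1-3\delta$, the policy $\hat\pi$ is safe and*

$$\Delta(\hat\pi;s)\le\frac{\sqrt2\,\max\{\beta,\beta'\}\sum_{h=1}^H\alpha_h}{\sqrt{2\lambda+\bar cK}}\qquad\text{for all }s.$$

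*Proof.* Like [AY], we use the following form of the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). If $Y$ is a sum of independent positive semidefinite $d\times d$ matrices of operator norm at most $1$, and $\mu=\lambda_{\min}(\mathbb EY)$, then $\Pr(\lambda_{\min}(Y)\le\mu/2)\le de^{-\mu/8}$.

Apply this to $Y=\Lambda_h-\lambda I$, for which $\mu\ge\bar cK$, and take a union bound over $h$. With probability at least $1-\delta$, we get $\Lambda_h\succeq(\lambda+\bar cK/2)I$ for every $h$. Then $B'_h$ and $b_h$ are everywhere at most $\max\{\beta,\beta'\}\sqrt{2/(2\lambda+\bar cK)}$. Substituting into (3) gives the result. ∎

## 4 Conclusion

The guarantee for Safe-DPVI follows from standard pessimism and the one-step inequality (7). When the safe policy is charged its known cost, as in the original analysis, the main theorem of [AY] holds in full and without its second term. When it is charged an estimated cost, the stated bound fails and (3) takes its place.
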